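# The Price of Partially Revealed Transitions in Adversarial Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

In Markov Decision Processes (MDPs) with adversarial transitions, regret against Markov policies is polynomial in the horizon if the model is revealed after each episode, and exponential if only a trajectory is observed. We study what happens in between, for an oblivious adversary and a learner with unlimited computation. With horizon $L$, $X$ states per layer and $A$ actions, a deterministic model takes about $LXA\log_2X$ bits. After each of $T$ episodes, the learner may ask any question about that episode's model whose answer fits in a fraction $\beta$ of these bits. For large $X$ and $A$, and $L$ at least a large multiple of $\log X$, the coefficient of $\sqrt T$ in the minimax regret for large $T$ is $(\beta\pm o(1))^{-L/4}$, up to polynomial factors. If the learner instead queries a fraction $\beta$ of the state-action pairs, it is $(\beta\pm o(1))^{-L/2}$. For every fixed $A\ge2$, under the same conditions on $X$ and $L$, we also prove a sharp threshold. If each episode's corruption is at most a fraction $\alpha$ of the maximum, regret is polynomial times $\sqrt T$ when the fraction of bits exceeds $\alpha$, and the coefficient of $\sqrt T$ is exponential in $L$ when it is below $\alpha$.

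## 1 INTRODUCTION

In an adversarial MDP, both the losses and the transition model may change from one episode to the next. What can be learned depends on the feedback. If the model is disclosed after each episode, exponential weights over policies has regret polynomial in the size of the MDP times $\sqrt T$ (Abbasi-Yadkori et al., 2013). If the learner sees only its trajectory, the dependence on the horizon is exponential (Tian et al., 2021), with rate $A^{L/2}\sqrt T$ up to polynomial factors (Schlisselberg et al., 2026).

One response is to accept an additive term in the total corruption $C^{\mathsf P}$ of the transitions (Jin et al., 2023). The paper *No-regret Learning with Revealed Transitions in Adversarial Markov Decision Processes* (Anonymous), our starting point, obtains such a guarantee with a simple and efficient algorithm. It assumes that the entire model is revealed after every episode, and its authors ask what can be done without that assumption.

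Full revelation is a strong requirement. One may hope that a summary would do, such as a coarse table of action values, or that it would be enough to inspect most of the states. *How much of the model has to be revealed, and what does the missing part cost?* The same paper asks whether corruption is the right index of the adversary's power. *Does corruption determine how much the learner needs to be told?* We answer both questions at the level of minimax regret.

**Original Contributions.** All results concern Markov comparators, oblivious adversaries and budgets imposed on each episode. They require $X$ to be large, and the lower bounds require $L$ to be at least a large multiple of $\log X$. Our algorithms are not computationally efficient.

- In Section 4, the learner adaptively queries a fraction $\beta<1$ of the state-action pairs. For large $A$ and $T$, the minimax regret is $(\beta\pm o(1))^{-L/2}\sqrt T$ up to polynomial factors.
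- In Section 5, the learner designs an arbitrary message whose length is a fraction $\beta<1$ of the model's. In the same regime the rate is $(\beta\pm o(1))^{-L/4}\sqrt T$. Designed feedback thus halves the exponent, and no encoding does better.
- Also in Section 5, for every fixed $A\ge2$, we show that the critical fraction of bits equals the per-episode corruption rate. Above it, the regret has no term in $C^{\mathsf P}$, even though $C^{\mathsf P}$ may be linear in $T$ and the nominal model is unknown.

## 2 PROBLEM FORMULATION

**Setting.** The states form layers $\mathcal X_0,\dots,\mathcal X_L$. The first and last layers are singletons, and every other layer is a copy of $[X]=\{1,\dots,X\}$. There are $A\ge2$ actions. We call a state-action pair a *row*. A model $P$ assigns to each row a distribution on the next layer, and a loss $\ell$ assigns to it a number in $[0,1]$. Let
$$\|P-P'\|=\sum_{k=0}^{L-1}\max_{x\in\mathcal X_k,\,a}\|P(\cdot|x,a)-P'(\cdot|x,a)\|_1\le 2L .$$
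The total corruption is $C^{\mathsf P}=\min_P\sum_t\|P_t-P\|$. A sequence has *corruption rate* $\alpha\in(0,1]$ if some model $P$ satisfies $\|P_t-P\|\le2\alpha L$ for all $t$. Every sequence has rate $1$.

**Interaction Protocol.** The adversary fixes $(P_t,\ell_t)_{t\le T}$ in advance. In episode $t$ the learner runs a policy $\pi_t$, which may be history-dependent, and observes its trajectory and the losses along it. It then receives one of two kinds of feedback.

- *$\beta$-query feedback.* The learner adaptively selects at most $\beta LXA$ rows. For each it receives the loss and a sampled successor.
- *$\beta$-message feedback.* Let $B=LXA\log_2X$. Using its observations and its randomness, the learner selects any map from pairs $(P,\ell)$ to $\{0,1\}^{\lfloor\beta B\rfloor}$. It receives the value of this map at $(P_t,\ell_t)$.

**Learning Objectives.** Let $V_t(\pi)$ be the expected loss of $\pi$ in $(P_t,\ell_t)$. The regret is
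$$\max_{\pi^\circ\text{ Markov}}\ \mathbb E\sum_{t\le T}\big(V_t(\pi_t)-V_t(\pi^\circ)\big).$$
A Markov policy is a mixture of deterministic ones, so it suffices to compete with the set $\Pi$ of the latter, and $\log|\Pi|\le LX\log A$.

We write $\mathfrak R^{\rm qry}_T(\beta)$ for the minimax regret under query feedback. We write $\mathfrak R^{\rm msg}_T(\alpha,\beta)$ for the minimax regret under message feedback over sequences of rate $\alpha$; the learner knows $\alpha$ but not $P$. Finally, set
$$K=L^{3/2}\sqrt{2X\log A},\qquad \bar T=\tfrac1{24}e^{-2L/X}\,T .$$
If $L\le X$, then $\bar T\ge T/200$.

## 3 SAMPLED MDPS AND VALUE ESTIMATES

**Sampled MDP.** Independently for every row, draw a successor from $P_t(\cdot|x,a)$ and a loss bit with mean $\ell_t(x,a)$. The result is a deterministic MDP. Each $\pi\in\Pi$ follows one path in it, and this path has the law of a true trajectory. The device is familiar from policy search (Ng & Jordan, 2000). Our algorithms report part of a sampled MDP and then apply the following standard bound.

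**Lemma 3.1** (Exponential Weights). *Suppose the feedback yields estimates $\hat V_t(\pi)\ge0$ with conditional mean $V_t(\pi)$ and conditional second moment at most $L^2v$, for all $\pi\in\Pi$. Then exponential weights has regret at most $K\sqrt{vT}$.*

*Proof.* Draw $\pi_t$ with probability proportional to $\exp(-\zeta\sum_{t'<t}\hat V_{t'}(\pi))$. The usual bound for nonnegative losses gives regret at most $\log|\Pi|/\zeta+\zeta L^2vT/2$. Optimize $\zeta$. ∎

**Example 3.1.** A whole sampled MDP takes $LXA$ queries, or $(1+o(1))B$ bits as $X\to\infty$. It gives regret $K\sqrt T$.

**Example 3.2.** If the whole sampled MDP is reported in a random fraction $p$ of the episodes, importance weighting gives regret $K\sqrt{T/p}$, as in label-efficient prediction (Cesa-Bianchi et al., 2005). In the regime of our theorems, seeing the entire model in one percent of the episodes is therefore exponentially better than seeing ninety-nine percent of it in every episode.

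## 4 LEARNING UNDER QUERY FEEDBACK

**Algorithm Design.** In each layer, query $\lfloor\beta XA\rfloor$ rows chosen uniformly without replacement, padding the first layer with dummy rows. A row is queried with probability $s=\lfloor\beta XA\rfloor/(XA)$. To estimate $V_t(\pi)$, follow the path of $\pi$ for as long as it uses queried rows, and weight the loss in layer $k$ by $s^{-(k+1)}$. The estimate is unbiased, and its second moment is at most $L^2s^{-L}$ by Cauchy–Schwarz.

**Regret Analysis.** Adaptive queries cannot improve this exponent.

**Theorem 4.1** (Minimax Regret under Query Feedback). *Let $0<\gamma<\min\{\beta,1-\beta\}$. There is $n_0=n_0(\beta,\gamma)$ such that, for $X,A\ge n_0$, $L\ge n_0\log X$ and all $T$,*
$$\min\big\{\bar T,\ (\beta+\gamma)^{-L/2}\sqrt T\big\}\ \le\ \mathfrak R_T^{\rm qry}(\beta)\ \le\ K(\beta-\gamma)^{-L/2}\sqrt T .$$

The upper bound follows from Lemma 3.1, and the lower bound is proved in Appendix B. The lower bounds in Theorems 4.1, 5.1 and 5.2 use i.i.d. deterministic models and a fixed known loss. They therefore persist if losses are fully revealed, or if a query returns an entire row of $P_t$.

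## 5 LEARNING UNDER MESSAGE FEEDBACK

**Algorithm Design.** A message can select a transition by its destination, which a query cannot do. Keep a random fraction $s$ of the states in each layer, and report only the sampled transitions between kept states. This uses a fraction $s^2$ of the bits, yet a path survives each layer with probability $s$. Appendix A shows how to meet the budget in every episode without introducing bias.

**Theorem 5.1** (Minimax Regret under Message Feedback). *Let $0<\gamma<\min\{\beta,1-\beta\}$. There is $n_0=n_0(\beta,\gamma)$ such that, for $X,A\ge n_0$, $L\ge n_0\log X$ and all $T$,*
$$\min\big\{\bar T,\ (\beta+\gamma)^{-L/4}\sqrt T\big\}\ \le\ \mathfrak R_T^{\rm msg}(1,\beta)\ \le\ K(\beta-\gamma)^{-L/4}\sqrt T .$$

*Proof Sketch.* The hard instance hides a policy in a random MDP by biasing where the policy ends up. Given the message, the learner can predict where each policy is at each layer. We track the second moment matrix of these predictions. Passing through a layer of which a fraction $\beta$ is known multiplies its normalized trace by about $\beta$, provided the matrix was close to a multiple of the identity. The next layer restores this condition by expansion, even if that layer is completely known. Information thus decays by a factor $\beta$ every two layers. The full proof is in Appendices A and B. ∎

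**Dependence on the Corruption.** The smoothing method of (Anonymous) maintains a reference model and acts as if it were the true one. We also maintain a reference model $\bar P$, but use it to shorten the description of $P_t$. Let $\beta>\alpha$ and $\eta=(\beta-\alpha)/3$, and let $|\cdot|_1$ be the entrywise $\ell_1$ norm.

> **Algorithm 1: Exponential Weights with a Reference Model**
>
> Start from any model $\bar P$. In episode $t$, play exponential weights and request the following message, with a two-bit header identifying the case.
>
> 1. If $|P_t-\bar P|_1>2(\alpha+\eta)LXA$, report the sign of $P_t-\bar P$ at a uniformly random entry chosen by the learner. Move that entry of $\bar P$ by $2\eta/X$ in the reported direction, take the Euclidean projection onto the set of models, and leave the weights unchanged.
> 2. Otherwise, the learner draws a successor for every row from $\bar P$. A sampled MDP for $(P_t,\ell_t)$ is drawn by maximal coupling with these successors, independently across rows. If at most $(\alpha+2\eta)LXA$ successors differ, report the loss bits, the differing rows and their successors.
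> 3. If more successors differ, report the sampled MDP using the encoder of Theorem 5.1 with budget $\alpha B$.

**Theorem 5.2** (Revelation Threshold). *Fix $A\ge2$, $\alpha\in(0,1]$ and $\beta>0$ with $\beta\ne\alpha$. There are $n_0,c>0$, depending only on these, such that the following holds for $X\ge n_0$ and all $T$.*

*(a) If $\beta>\alpha$, then for every $L$,*
$$\mathfrak R^{\rm msg}_T(\alpha,\beta)\le K\sqrt{2T}+\frac{5L^2X^3A}{(\beta-\alpha)^2}.$$

*(b) If $\beta<\alpha$ and $L\ge n_0\log X$, then*
$$\mathfrak R^{\rm msg}_T(\alpha,\beta)\ge\min\{\bar T,\ e^{cL}\sqrt T\}.$$

With $\alpha=1$, the message of Example 3.1 cannot be shortened by any constant fraction, even with two actions. Part (b) also applies to a learner that sees all of $P_t$ but carries only $\beta B$ bits between episodes, since its next memory state is such a message.

**Corollary 5.3** (The Linear Corruption Term). *Fix $A\ge2$ and $\beta\in(0,1)$. There are $n_0,c>0$ such that the following holds when $X\ge n_0$, $n_0\log X\le L\le X$ and $2L\le C\le\min\{2LT,e^{cL}\}$. Every learner with $\beta$-message feedback has regret at least $cC$ on some sequence with $C^{\mathsf P}\le C$.*

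## 6 RELATED WORKS

**Adversarial Transitions.** Tian et al. (2021) and Liu et al. (2022) prove exponential lower bounds under trajectory feedback. The closest work is Schlisselberg et al. (2026), who treat all combinations of full and bandit feedback on losses and transitions, as well as a limited number of adversarial steps. Wang et al. (2026) determine the bandit rate against history-dependent comparators. In the feedback models studied there, the transitions are observed either completely or along one trajectory.

**Learning under Information Constraints.** Shamir (2014) studies prediction with expert advice from arbitrary $b$-bit feedback. Our reduction from regret to information follows his approach and the chi-square method of Acharya et al. (2020). Steinhardt et al. (2016) show that learning parities requires exponentially many examples or linearly many bits from each. Embedded in an MDP, that obstruction concerns messages of order $L$ bits. Ours holds up to any constant fraction below one of $LXA\log_2X$.

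**Graph Sketching.** The advantage of sampling vertices over sampling edges is known in subgraph counting (Pagh & Tsourakakis, 2012; Kallaugher et al., 2018), and our encoder borrows this idea. The latter work also proves matching sketching lower bounds for fixed subgraphs. Here the path length grows, so the constant in the base of the exponential has to be determined.

## 7 DISCUSSION AND CONCLUSIONS

Against an unrestricted adversary, in the regimes above, polynomial regret requires a per-episode budget that is essentially a whole sampled model. Against a restricted adversary, the corruption rate is the fraction of that budget that is needed.

Three questions remain open. The exponents in Theorems 4.1 and 5.1 are determined only as $A$ grows. We do not resolve the critical case $\beta=\alpha$. Finally, when $L\gg X$, the factor $e^{-2L/X}$ weakens the linear branch $\bar T$ of our lower bounds, although it does not affect the stated coefficient of $\sqrt T$.

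## A THEORETICAL ANALYSIS OF THE UPPER BOUNDS

*Proof of Theorem 5.1, upper bound.* The argument works for $0<\gamma<\beta\le1$, all $A$ and $L$, and large $X$. Choose a rational $s=p/q$ and $\varepsilon>0$ with $\beta-\gamma\le s^2\le\beta-3\varepsilon$. Draw a sampled MDP. Call a state *popular* if more than $AX^{1-\varepsilon}$ rows lead to it. Each layer has at most $X^\varepsilon$ popular states.

The inner layers can be colored with $q$ colors so that:

- every color class has at most $(1+\varepsilon/3)X/q$ states;
- for consecutive inner layers and any two colors, at most $(1+\varepsilon)XA/q^2$ rows lead from the first color to an unpopular state of the second.

To see this, suppose one layer is colored, and color the states of the next independently and uniformly. Each row count has mean at most $(1+\varepsilon/3)XA/q^2$ and variance at most $A^2X^{2-\varepsilon}$. By Chebyshev's inequality, all $q^2+q$ requirements hold with positive probability for large $X$.

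Now keep a uniformly random set of $p$ colors in each inner layer, independently, and keep the initial state. *Flag* the rows that lead from a kept state to a kept state. Send all flags, all loss bits, the set of popular states, and the successors of flagged rows. A popular successor takes $\lceil\varepsilon\log_2X\rceil$ bits and any other takes $\lceil\log_2X\rceil$. For large $X$, each layer thus takes at most
$$XA\big((s^2+2\varepsilon)\log_2X+O(1)\big)\le\beta XA\log_2X$$
bits.

Let $\hat V_t(\pi)$ be the sum of the loss bits along the path of $\pi$, where the bit in layer $k$ has weight $s^{-k}$ if the first $k$ rows of the path are flagged and weight $0$ otherwise. This can be computed from the message. Given the sampled MDP, the first $k$ rows are flagged with probability exactly $s^k$. So the estimate has conditional mean equal to the loss of the path, and conditional second moment at most $L^2s^{-L}$. Apply Lemma 3.1. ∎

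*Proof of Theorem 5.2(a).* In case 2 the message has at most $LXA((\alpha+2\eta)\log_2X+O(1))$ bits. Hence all three cases meet the budget for large $X$.

Whether case 1 occurs is determined by the past and $P_t$. If it does not, the expected number of differing successors is at most $(\alpha+\eta)LXA$. By Hoeffding's inequality, case 3 then has probability at most $e^{-2\eta^2LXA}$. In case 2, let $\hat V_t(\pi)$ be the loss of the path of $\pi$. In case 3, use the preceding estimate with $s^2\ge\alpha/2$. The result is unbiased, and its second moment is at most
$$L^2\big(1+e^{-2\eta^2LXA}s^{-L}\big)\le2L^2$$
for large $X$. By the proof of Lemma 3.1, these episodes contribute at most $K\sqrt{2T}$.

In case 1, let $z$ be the sign vector of $P_t-\bar P$ and let $P$ be the nominal model. Since $|P_t-P|_1\le2\alpha LXA$,
$$\langle z,P-\bar P\rangle\ge|P_t-\bar P|_1-|P_t-P|_1\ge2\eta LXA .$$
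There are at most $LX^2A$ entries. A step of size $\delta=2\eta/X$ therefore reduces the squared Euclidean distance from $\bar P$ to $P$ by at least $4\delta\eta/X-\delta^2=4\eta^2/X^2$ in expectation. This squared distance starts at no more than $2LXA$. So case 1 occurs at most $LX^3A/(2\eta^2)$ times in expectation, and each occurrence costs at most $L$. ∎

## B THEORETICAL ANALYSIS OF THE LOWER BOUNDS

### B.1 MAIN RESULTS

**The Instance.** Let $H=\lfloor\alpha L\rfloor-2$, with $\alpha=1$ for Theorems 4.1 and 5.1. The initial state leads to state $1$ of layer $1$. In layer $k\in[H]$, action $a$ moves $x$ to $\sigma_{k,a}(x)$, where $\sigma_{k,a}$ is a permutation of $[X]$. From layer $H+1$ to layer $L-1$ the state is frozen. Any sequence of such models has corruption rate $\alpha$.

Write $\omega_k=(\sigma_{k,a})_a\in\Omega$ and $\omega=(\omega_1,\dots,\omega_H)$. Let $\nu$ be the uniform law on $\Omega^H$. Fix $g\in\{-1,0,1\}^X$ with sum zero and at most one zero entry. The only loss is $(1-g(x))/2$, charged in layer $H+1$.

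For $\pi\in\Pi$, let $x^{(1)}$ and $x^{(2)}$ be the states of layer $H+1$ that $\pi$ reaches from states $1$ and $2$ of layer $1$. For an observation $Y=Y(\omega)$, define
$$h_\omega(\pi)=\tfrac12\big(g(x^{(1)})-g(x^{(2)})\big),\qquad \kappa(Y)=\mathbb E_\pi\,\mathbb E_\nu\Big[\mathbb E_\nu[h_\omega(\pi)\mid Y]^2\Big],$$
where $\pi$ is uniform on $\Pi$.

**Lemma B.1** (From Information to Regret). *Suppose every observation that a deterministic learner can make in one episode has $\kappa(Y)\le\kappa$, and suppose $Q=e^{-4L/X}/(144\sqrt\kappa)\ge1$. Then the minimax regret is at least $\min\{\bar T,Q\sqrt T\}$.*

**Lemma B.2** (Information in a Message). *Let $\theta(z)=1-(1-\frac3{2A})(1-z)$, and fix $\beta',\eta\in(0,1)$. For each fixed $A\ge2$ there are $j$ and $n$ such that, for $X,H\ge n$, every $Y$ taking at most $X^{\beta'HXA}$ values satisfies*
$$\kappa(Y)\le nX^2\big(\theta(\beta')+10\eta\big)^{H/(j+1)}.$$
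*There is also $n=n(\beta',\eta)$ such that this holds with $j=1$ whenever $X,A,H\ge n$.*

**Lemma B.3** (Information in Queries). *Fix $\beta',\eta\in(0,1)$. There is $n$ such that, for $X,A\ge n$, the transcript $Y$ of at most $\beta'HXA$ adaptive row queries satisfies $\kappa(Y)\le nX^2(\beta'+3\eta)^H$.*

*Proof of the lower bounds in Theorems 4.1, 5.1 and 5.2.* A trajectory and a message together take at most $X^{H+\beta LXA}$ values. Under query feedback, the trajectory amounts to $H$ further queries. The lemmas therefore apply with any $\beta'\in(\beta/\alpha,1)$ once $X$ and $L$ are large.

- For Theorem 4.1, take $\beta'=\beta+\eta$ and $\eta=\gamma/8$. Then $\kappa\le nX^2(\beta+\gamma/2)^H$.
- For Theorem 5.1, take $\beta'=\beta+\eta$, $\eta=\gamma/24$ and $A\ge3/(2\eta)$. Then $\kappa\le nX^2(\beta+\gamma/2)^{H/2}$.
- For Theorem 5.2(b), note that $\theta(\beta')<1$, and choose $\eta$ with $\theta(\beta')+10\eta<1$. Then $\kappa\le nX^2e^{-4cL}$ for some $c>0$.

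Apply Lemma B.1. When $X\ge n_0$ and $L\ge n_0\log X$, the slack in each exponential absorbs the constants and the factors $X$ and $e^{4L/X}$. ∎

*Proof of Corollary 5.3.* Use the instance with $\alpha=(1+\beta)/2$, and repeat its loss in each of the at least $(1-\alpha)L$ frozen layers. Run it for $m=\lfloor C/2L\rfloor$ episodes, and then use a fixed model and zero loss. Then $C^{\mathsf P}\le C$. For small enough $c$, the bound just proved gives regret at least $(1-\alpha)Lm/200\ge cC$. ∎

### B.2 AUXILIARY LEMMAS

*Proof of Lemma B.1.* Put $\Delta=e^{-2L/X}/3$ and $\epsilon=\min\{1/2,\ \Delta/(4\sqrt{T\kappa})\}$. Draw $\pi$ uniformly, and draw the models i.i.d. with density $1+\epsilon h_\omega(\pi)$ relative to $\nu$. This is a density because $|h|\le1$ and $\mathbb E_\nu h=0$. By averaging, it suffices to bound the expected regret of a deterministic learner against $\pi$.

Under $\nu$, a layer merges two distinct states with probability at most $1/X$. Given $x^{(1)}\ne x^{(2)}$, the pair is uniform among distinct pairs. Hence the expected value of $g$ for the comparator is
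$$\epsilon\,\mathbb E_\nu[g(x^{(1)})h]\ge\tfrac\epsilon3(1-1/X)^H\ge\epsilon\Delta .$$

Given the past, the learner's observation in episode $t$ is a function $Y_t$ of that episode's $\omega$. Let $\kappa_t(\pi)=\mathbb E_\nu[\mathbb E_\nu[h\mid Y_t]^2]\le1$. The learner's state $\hat x$ in layer $H+1$ is a function of $Y_t$ and is uniform under $\nu$. So its conditional expected value of $g$ is
$$\epsilon\,\mathbb E_\nu[g(\hat x)h]\le\epsilon\sqrt{\kappa_t(\pi)} .$$

Let $\mathbb P_\pi$ be the law of the full transcript, and let $\mathbb P_0$ be its law when the models are drawn from $\nu$. The chain rule and the inequality $-\log(1+z)\le-z+z^2$ for $|z|\le1/2$ give
$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_\pi)\le\epsilon^2\sum_t\mathbb E_0\,\kappa_t(\pi).$$
The average over $\pi$ is at most $\epsilon^2T\kappa$. By Pinsker's and Jensen's inequalities, the learner's expected value of $g$ in each episode, averaged over $\pi$, is at most $\epsilon(\sqrt\kappa+\epsilon\sqrt{T\kappa})$. This is at most $\epsilon\Delta/2$, because $Q\ge1$ implies $\sqrt\kappa\le\Delta/4$. The regret is therefore at least $T\epsilon\Delta/4=\min\{\bar T,Q\sqrt T\}$. ∎

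**Matrix Notation.** For an $X\times X$ matrix $N$, let $\tau(N)=\operatorname{tr}N/X$, $\|N\|_2=\|N\|_F/\sqrt X$ and $|N|=(N^\top N)^{1/2}$. For a doubly stochastic $M$, let $\|M\|_\perp$ be its operator norm on $\mathbf 1^\perp$.

Identify permutations with their matrices and put $M_k=\frac1A\sum_a\sigma_{k,a}$. Let $F^\pi_k$ be the matrix that sends $e_x$ to the basis vector of the successor of $x\in\mathcal X_k$ under $\pi$. Then
$$h_\omega(\pi)=g^\top F^\pi_H\cdots F^\pi_1v_0,\qquad v_0=(e_1-e_2)/2,$$
and each $F_k^\pi$ preserves $\mathbf 1^\perp$. A uniform policy acts independently at different states. So for symmetric $Z$ with diagonal $d$ and off-diagonal part $O$,
$$\Phi_k(Z):=\mathbb E_\pi\big[F^\pi_kZF_k^{\pi\top}\big]=M_kOM_k^\top+\operatorname{diag}(M_kd).\tag{1}$$
In particular $\|\Phi_k(Z)\|_2\le2\|Z\|_2$.

For a parameter $\Lambda\ge1$ and $Z\succeq0$, define
$$\psi(Z)=\min\{u+\Lambda\|R\|_2:\ u\ge0,\ R=R^\top,\ Z\preceq uI+R\}.$$
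Then $\|Z\|_2\le\psi(Z)\le\Lambda\|Z\|_2$, $\ g^\top Zg\le X^2\psi(Z)$, and $\psi(v_0v_0^\top)\le1$.

*Proof of Lemma B.2.* Take $j$ from Lemma C.1, and set $\Lambda=(j+2)/\eta$ and $\Gamma=2^{j+1}\Lambda$.

**Step 1: good blocks.** For $k\le H-j$, block $k$ consists of layers $k,\dots,k+j$. Put $\Psi=\Phi_{k+j}\circ\dots\circ\Phi_{k+1}$. Let $W(z,z')$ be the probability that a uniform policy merges the states $z,z'\in\mathcal X_{k+1}$ within the next $j$ steps. Then $\tau(\Psi(Z))=\tau(WZ)$.

The matrix $W$ is positive semidefinite, with nonnegative entries and unit diagonal. Also $W\preceq(j+1)I$, since prepending a layer replaces $W$ by a matrix dominated by $M^\top WM+I$. Define
$$\chi_x=A^{-2}\sum_{a\ne a'}W(\sigma_{k,a}x,\ \sigma_{k,a'}x).$$
Call block $k$ *good* if $\frac1X\sum_x\chi_x\le\eta$ and
$$\|\Psi(Z)-\tau(WZ)I\|_2\le\tfrac{\eta}{\Lambda}\|Z\|_2\quad\text{for all symmetric $Z$ with }Z\mathbf 1=0.\tag{2}$$
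We have $\mathbb E_\nu\chi_x\le(j+1)/X$. Together with Lemma C.1, this shows that a block is bad with probability tending to $0$. By Lemma C.3, with probability at least $1-\eta^H$ there are at most $\eta H/\Gamma$ bad blocks.

**Step 2: regular pieces.** Refining $Y$ can only increase $\kappa(Y)$. First refine it by the set of bad blocks. Then, from each cell, repeatedly remove a regular subset given by Lemma C.2, until the remainder has measure below $(\eta/2)^HX^{-\beta'HXA}$. The remainders have total measure at most $\eta^H$.

The remainders and the pieces with too many bad blocks contribute at most $2\eta^H$ to $\kappa$. Fix any other piece $E$, and write its degrees as $D_k=|\Omega|X^{-\beta_kXA}$, so that $\beta_k\ge0$. Since $\nu(E)=\prod_k(D_k/|\Omega|)$, the size bound in Lemma C.2 gives, for large $X$,
$$\sum_k\beta_k\le(\beta'+\eta)H .\tag{3}$$

Let $\omega$ be uniform on $E$. For a suffix $\xi=(\omega_{k+1},\dots,\omega_H)$ occurring in $E$, put
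$$v_k^\xi(\pi)=\mathbb E[F_k^\pi\cdots F_1^\pi v_0\mid\xi],\qquad Z_k^\xi=\mathbb E_\pi\big[v_k^\xi v_k^{\xi\top}\big],\qquad\psi_k=\max_\xi\psi(Z_k^\xi).$$
The contribution of $E$ to $\kappa$ is $\nu(E)\,g^\top Z_Hg\le\nu(E)X^2\psi_H$. By Jensen's inequality, for each suffix $\zeta=(\omega_{k+i+1},\dots,\omega_H)$,
$$Z_{k+i}^\zeta\preceq\mathbb E\big[\Phi_{k+i}\circ\dots\circ\Phi_{k+1}(Z_k^\xi)\,\big|\,\zeta\big].\tag{4}$$
Hence $\psi_{k+i}\le2^i\Lambda\psi_k$ always. We claim that, if block $k$ is good,
$$\psi_{k+j}\le\big(\theta(\beta_k)+7\eta\big)\psi_{k-1}.\tag{5}$$

**Step 3: two copies of one layer.** Fix $\xi$, which fixes $W$. Given $\xi$, regularity makes $\omega_k$ uniform on a set of size $D_k$. Let $\sigma=(\sigma_a)$ and $\sigma'=(\sigma'_a)$ be independent draws from this set, with matrices $F,M$ and $F',M'$. Put $N=\mathbb E_\pi[F^\top WF']$. We show that
$$\|N\|_{\rm op}\le j+2,\qquad \mathbb E\,\tau(|N|)\le\theta(\beta_k)+4\eta.\tag{6}$$

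Write $W(z,z')=\langle y_z,y_{z'}\rangle$ for unit vectors $y_z$. Put $\bar y_x=\frac1A\sum_ay_{\sigma_ax}$, so that $\|\bar y_x\|^2=1/A+\chi_x$. Define $\bar y'_x$ and $\chi'_x$ likewise from $\sigma'$. Then
$$N=M^\top WM'+\operatorname{diag}(c),\qquad c_x=\frac1A\sum_a\langle y_{\sigma_ax},y_{\sigma'_ax}\rangle-\langle\bar y_x,\bar y'_x\rangle .$$
As $|c_x|\le1$, the first part of (6) follows. Cauchy–Schwarz for the trace norm gives
$$\operatorname{tr}|N|\le\sum_x\Big(\frac1A+\frac{\chi_x+\chi_x'}2+|c_x|\Big).\tag{7}$$

Call the row $(x,a)$ *predicted* if $z=\sigma'_ax$ satisfies $\langle y_{\sigma_ax},y_z\rangle>\eta$ or $\langle\bar y_x,y_z\rangle>\eta$. Let $p_x$ be the fraction of predicted rows at $x$, and let $\bar p$ be the average of $p_x$ over $x$. All inner products are nonnegative, so the second term of $c_x$ is at least $1/A$ times the first. This gives
$$c_x\le(1-1/A)(p_x+\eta).$$
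In the other direction,
$$-c_x\le\eta+\Big\langle\bar y_x,\ \frac1A\sum_{a\text{ predicted}}y_{\sigma'_ax}\Big\rangle\le\eta+\frac{1+p_x}{2A}+\frac{\chi_x+\chi'_x}2 .$$
For $A\ge2$, both $\frac1A+(1-\frac1A)p_x$ and $\frac{3+p_x}{2A}$ are at most $\theta(p_x)$. Since the block is good for both copies, (7) yields $\tau(|N|)\le\theta(\bar p)+3\eta$.

Given $\sigma$, at most $q=2(j+1)/\eta^2$ values of $\sigma'_ax$ make the row predicted. Indeed, $\sum_z\langle y,y_z\rangle^2\le j+1$ whenever $\|y\|\le1$. Subadditivity of entropy over the rows of $\sigma'$, and $X!\ge(X/e)^X$, now give
$$XA\big((1-\beta_k)\log X-1\big)\le\log D_k\le XA\big(\log(q+1)+(1-\mathbb E\bar p)\log X\big).$$
So $\mathbb E\bar p\le\beta_k+\eta$ for large $X$. As $\theta$ is affine with slope in $(0,1)$, this proves (6).

**Step 4: contraction.** Write $v=v_{k-1}^{(\sigma,\xi)}$ and $v'=v_{k-1}^{(\sigma',\xi)}$. These depend only on the actions of $\pi$ before layer $k$. Expanding the square,
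$$\tau(WZ_k^\xi)=\tfrac1X\,\mathbb E[v^\top Nv']\le\tfrac1{2X}\,\mathbb E\big[v^\top|N^\top|v+v'^\top|N|v'\big].$$
If $\psi(Z)\le\psi_{k-1}$, then by the first part of (6),
$$\tau(|N|Z)\le\Big(\tau(|N|)+\frac{j+2}\Lambda\Big)\psi_{k-1},$$
and the same holds for $N^\top$. Hence $\tau(WZ_k^\xi)\le(\theta(\beta_k)+5\eta)\psi_{k-1}$.

We also have $Z_k^\xi\mathbf 1=0$ and $\|Z_k^\xi\|_2\le2\psi_{k-1}$. By (2) and (4),
$$Z^\zeta_{k+j}\preceq\big(\theta(\beta_k)+5\eta\big)\psi_{k-1}I+R,\qquad\Lambda\|R\|_2\le2\eta\,\psi_{k-1}.$$
This is (5).

**Step 5: multiplying.** For every block, $\psi_{k+j}\le f_k\psi_{k-1}$, where
$$f_k=\theta(\beta_k)+7\eta+\Gamma\,\mathbf 1[k\text{ is bad}].$$
By (3), $\sum_kf_k\le(\theta(\beta')+9\eta)H$. Let $m=\lfloor(H-j)/(j+1)\rfloor$, and split the indices $1,\dots,(j+1)m$ into residue classes modulo $j+1$. Each class is a chain of $m$ consecutive disjoint blocks. For large $H$, some class has average $f_k$ at most $\theta(\beta')+10\eta$.

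This chain omits at most $j$ layers at the start and $2j$ at the end. By the AM–GM inequality,
$$\psi_H\le2^{3j}\Lambda^2\big(\theta(\beta')+10\eta\big)^m .$$
Since $0\le H/(j+1)-m\le2$, summing over the pieces proves the lemma. ∎

*Proof of Lemma B.3.* Set $\Lambda=1/\eta$. Given $Y$, the permutations are independent, and each is uniform among those consistent with the answers. Let $\beta_k$ be the fraction of rows queried in layer $k$, so that $\sum_k\beta_k\le\beta'H$. Put
$$v_k=\mathbb E[F_k^\pi\cdots F_1^\pi v_0\mid Y],\qquad Z_k=\mathbb E_\pi[v_kv_k^\top].$$
For a fixed layer $k$, let $S_a=\mathbb E[\sigma_{k,a}\mid Y]$ and $\bar M=\frac1A\sum_aS_a$, and define
$$\mu_k=\mathbb E\big[\|M_k\|_\perp\,\big|\,Y\big],\qquad\delta_k=\Big\|\frac1A\sum_aS_aS_a^\top-\beta_kI\Big\|_2\le1 .$$

Let $Z_{k-1}\preceq uI+R$ attain $\psi(Z_{k-1})$, and put $r_x=|R_{xx}|$. The diagonal $d$ of $Z_{k-1}$ satisfies $0\le d\le u\mathbf 1+r$. Computing as in (1), and using $pp^\top\preceq\operatorname{diag}(p)$ for probability vectors $p$,
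$$Z_k\preceq\bar MZ_{k-1}\bar M^\top+\frac1A\sum_aS_a\operatorname{diag}(d)S_a^\top\preceq\bar MZ_{k-1}\bar M^\top+\frac uA\sum_aS_aS_a^\top+\operatorname{diag}(\bar Mr).$$
We bound the three terms on the right.

- The first has norm at most $\mu_k\|Z_{k-1}\|_2$, because $Z_{k-1}\mathbf 1=0$.
- The second is within $u\delta_k$ of $u\beta_kI$.
- The third is within $\mu_k\|R\|_2$ of $\bar rI$, where the mean $\bar r$ of $r$ is at most $\|R\|_2\le\eta\,\psi(Z_{k-1})$.

Therefore
$$\psi(Z_k)\le\Big(\beta_k+\eta+\frac{\delta_k+2\mu_k}\eta\Big)\psi(Z_{k-1}).\tag{8}$$

It remains to control $\delta_k$. The transcript can be generated by drawing an independent uniform ordering of $[X]$ for each permutation, and answering the $i$-th new query to that permutation with the $i$-th element. In layer $k$, let $J_{a,i}$ be the set of the first $i$ elements for action $a$, and put
$$G_k=\max_{U\subseteq[X]}\frac1A\sum_a\max_{0\le i\le X}\Big(|J_{a,i}\cap U|-\frac{i|U|}X\Big).$$
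The variables $G_k$ are i.i.d.

The matrix $S_aS_a^\top$ is the diagonal indicator of the revealed successors plus a projection of rank at most one. Let $q(z)$ be the fraction of actions for which $z$ is a revealed successor. Then $q$ has mean $\beta_k$, and
$$\sum_z(q(z)-\beta_k)^2\le2\sum_z(q(z)-\beta_k)_+\le2G_k .$$
Hence $\delta_k\le\min\{1,\ X^{-1/2}+\sqrt{2G_k/X}\}$.

Hoeffding's (1963) bound for sampling without replacement shows that each centered count in $G_k$ has moment generating function at most $e^{w^2X/8}$. So $\mathbb E\,e^{wAG_k}\le2^X\big((X+1)e^{w^2X/8}\big)^A$ for all $w>0$, and
$$\frac{\mathbb EG_k}X\le\frac{\log2}{wA}+\frac{\log(X+1)}{wX}+\frac w8 .$$
Thus $\mathbb EG_k/X\to0$ as $\min\{X,A\}\to\infty$. By fact (S2) below, $\mathbb E\|M_k\|_\perp\to0$ as well.

Two applications of Lemma C.3 show that $\sum_k(\delta_k+2\mu_k)\le2\eta^2H$ with probability at least $1-2\eta^H$. On this event, (8) and the AM–GM inequality give $g^\top Z_Hg\le X^2(\beta'+3\eta)^H$. Off it, $g^\top Z_Hg\le1$. Since $\kappa(Y)=\mathbb E[g^\top Z_Hg]$, the lemma follows. ∎

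## C INSTRUMENTAL LEMMAS

We use the following theorem of Bordenave & Collins (2019). Fix a noncommutative polynomial in finitely many independent uniform $X\times X$ permutation matrices and their inverses. As $X\to\infty$, its operator norm on $\mathbf 1^\perp$ converges in probability to the norm of the same polynomial in the generators of a free group, acting in the regular representation. This has two consequences.

**(S1)** *For fixed $A\ge2$, there is $\mu<1$ such that $\|M_2M_1\|_\perp\le\mu$ with probability tending to $1$.* The limit is the norm of the average of the set $S=\{s_at_{a'}\}$, where the $s_a$ and $t_{a'}$ are free generators. By Kesten (1959), this norm equals $1$ only if $S^{-1}S$ generates an amenable group. But $S^{-1}S$ contains the noncommuting elements $t_1^{-1}t_2$ and $t_1^{-1}s_1^{-1}s_2t_1$, which generate a nonabelian free group.

**(S2)** *$\mathbb E\|M_1\|_\perp\to0$ as $\min\{X,A\}\to\infty$.* A sum of $r\ge2$ free generators has norm $2\sqrt{r-1}$ (Akemann & Ostrand, 1976). Splitting the actions into groups of $r$ gives $\mathbb E\|M_1\|_\perp\le2/\sqrt r+r/A+o(1)$ for each fixed $r$.

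**Lemma C.1** (Mixing). *Let $\lambda_j$ be the least number such that $\Phi_j\circ\dots\circ\Phi_1(Z)$ is within $\lambda_j\|Z\|_2$ of a multiple of $I$, for every symmetric $Z$ with $Z\mathbf 1=0$. Let $\eta>0$. For fixed $A\ge2$, there is $j$ such that $(j+2)\lambda_j\le\eta^2$ with probability tending to $1$ as $X\to\infty$. The same holds with $j=1$ as $\min\{X,A\}\to\infty$.*

*Proof.* Normalize $\|Z\|_F=1$, and write the $i$-th iterate as $O_i+\operatorname{diag}(d_i)$, with $O_i$ zero on the diagonal. Each iterate annihilates $\mathbf 1$, so $O_i\mathbf 1=-d_i$. Also $\|d_i\|\le2^j$. Thus, for any doubly stochastic $M$,
$$\|MO_iM^\top\|_F\le\|M\|_\perp\|O_i\|_F+2^j/\sqrt X.\tag{9}$$
With (1), this gives $\lambda_1\le2\|M_1\|_\perp+2/\sqrt X$. The second claim follows from (S2).

For the first claim, fix $j$ and assume that $\|M_{i+1}M_i\|_\perp\le\mu$ for all $i<j$. By (S1) this has probability tending to $1$. Let $b_i$ be the diagonal of $M_iO_{i-1}M_i^\top$. By (1), the off-diagonal part of this matrix is $O_i$, and $d_i=M_id_{i-1}+b_i$. Using (9) with $M=M_{i+1}M_i$,
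$$\|O_i\|_F^2+\|b_i\|^2\le\|O_{i-1}\|_F^2,\qquad\|O_{i+1}\|_F\le\mu\|O_{i-1}\|_F+\|b_i\|+o(1).$$
Put $\rho=(1-(1-\mu)^2/4)^{1/4}<1$, and note that $\rho^2\ge(1+\mu)/2$. Use the second inequality if $\|b_i\|\le\frac{1-\mu}2\|O_{i-1}\|_F$, and the first otherwise. In both cases
$$\|O_{i+1}\|_F\le\rho^2\|O_{i-1}\|_F+o(1).$$
Hence $\|O_i\|_F\le\rho^{i-1}+o(1)$ and $\|b_i\|\le\rho^{i-2}+o(1)$.

A product of $m$ consecutive matrices $M_i$ has norm at most $\rho^{m-1}$ on $\mathbf 1^\perp$. Unrolling the recursion for $d_j$ therefore gives $\lambda_j\le(j+2)\rho^{j-3}+o(1)$. Choose $j$ large. ∎

Call $E\subseteq\Omega^H$ *regular* with degrees $D_1,\dots,D_H$ if every suffix $(\omega_{k+1},\dots,\omega_H)$ occurring in $E$ extends to exactly $D_k$ occurring suffixes $(\omega_k,\dots,\omega_H)$. The next lemma is a standard uniformization argument; see Alon et al. (2007) for stronger forms.

**Lemma C.2** (Regular Subsets). *Every nonempty $E\subseteq\Omega^H$ has a regular subset of size at least $|E|\,(2+2\log_2|\Omega|)^{-H}$.*

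*Proof.* Treat $k=1,\dots,H$ in order. At stage $k$, all surviving suffixes $(\omega_k,\dots,\omega_H)$ carry the same number of points. Group the suffixes $(\omega_{k+1},\dots,\omega_H)$ by the largest power of two not exceeding their number of extensions. Keep the group with the most points, and delete extensions until each member has exactly that power of two. This retains a fraction at least $1/(2+2\log_2|\Omega|)$ of the points and preserves the earlier degrees. ∎

**Lemma C.3** (Few Exceptional Layers). *For $\epsilon\in(0,1)$ and $j\ge0$, there is $p>0$ with the following property. Let $U_1,\dots,U_H\in[0,1]$ have means at most $p$, and be independent within each residue class of indices modulo $j+1$. Then, for any random variable $Y$,*
$$\mathbb P\Big(\mathbb E\Big[\sum_kU_k\,\Big|\,Y\Big]>\epsilon H\Big)\le\epsilon^H .$$

*Proof.* Choose $w$ with $2e^{-w\epsilon}\le\epsilon$, and let $p=e^{-w(j+1)}$. Jensen's inequality and Hölder's inequality over the residue classes give
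$$\mathbb E\,e^{w\,\mathbb E[\sum_kU_k\mid Y]}\le\mathbb E\,e^{w\sum_kU_k}\le\big(1+pe^{w(j+1)}\big)^H=2^H .$$
Apply Markov's inequality. ∎
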